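# Computing Frechet derivatives in partial least squares regression with proven error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prediction and the regression coefficients of partial least squares depend non-linearly on the response. Their Frechet derivatives give condition numbers and degrees of freedom, but several methods for computing them are numerically unstable. We derive an algorithm that starts from the singular value decomposition (SVD), and analyze it in floating point arithmetic without overflow or underflow. For a diagonal data matrix with $t$ distinct positive singular values, the derivative of the $k$-component prediction is obtained with error $O(t^2k^2\chi\varepsilon)$. Here $\varepsilon$ is the unit roundoff, and $\chi$ is the norm of the response divided by the smallest modulus of its coordinates, assumed nonzero. The size and separation of the singular values do not enter. For arbitrary nonzero data, a backward stable SVD followed by the algorithm in twice the working precision gives, up to small errors, the derivatives of one nearby problem for all $k$ simultaneously. A second algorithm, analyzed in exact arithmetic, computes the whole degrees of freedom curve of a bidiagonalized problem of order $t$ in $O(t\log^2t)$ operations.

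*MSC:* 62J05, 65F10, 65G50

*Keywords:* Partial least squares, Golub–Kahan bidiagonalization, Frechet derivative, Degrees of freedom, Rounding errors, Total positivity

## 1. Introduction

Partial least squares (PLS) [2] regularizes the regression problem

$$\min_\beta\|X\beta-y\|,\qquad X\in\mathbb R^{m\times n},$$

by restricting $\beta$ to a Krylov subspace of dimension $k$. The subspace depends on $y$, so the solution $\beta_k=H_k(y)$ and the prediction $X\beta_k=F_k(y)$ are non-linear functions. Their Frechet derivatives $J_k^H$ and $J_k^F$ measure the sensitivity of the model. They also give the number of degrees of freedom,

$$D_k=1+\operatorname{tr}J_k^F,$$

which is used for choosing $k$ [4].

Exact expressions for the derivatives are known. Krämer and Sugiyama [4] give a differentiated recursion and a formula in powers of $XX^T$, and in [5] the traces of these powers are approximated using Ritz values. Gratton, Titley-Peloquin, Toint and Tshimanga [6] derive the Jacobian of the conjugate gradient iterates, which covers PLS.

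The difficulty is to evaluate the expressions reliably. Negative values of $D_k$ are reported in [4] and ascribed to numerical problems, while Foschi [7] finds that extreme values also occur in exact arithmetic. Eldén [1] observed that differentiated recursions can fail after a few steps, even with reorthogonalization. His main results, Theorems 3 and 4 in [1], are computable expressions for the derivatives of the problem projected by $t$ steps of bidiagonalization. The stated cost is $O(t^5)$ operations, and the evidence for stability is experimental. The stability of PLS itself is studied in [8], but we know of no rounding error bound for any of these methods for the derivatives.

Our main result is an algorithm with such bounds (Theorems 5, 6 and 8). For a diagonal problem with distinct positive singular values and nonzero response coordinates, we bound the forward error independently of the singular value gaps. For general data, given a backward stable SVD, we prove that the computed derivatives are close to those of a single nearby problem. Twice the working precision after the SVD suffices for this on every input. With $t$ singular values, all $t$ derivatives are obtained in the singular bases in $O(t^3)$ operations, which is proportional to the number of their entries. In exact arithmetic this cost can also be reached from the formula in [6]. What is new is that it is reached with proven accuracy.

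We also show that, in exact arithmetic, all the numbers $D_1,\dots,D_t$ computed in [1] can be obtained from the bidiagonal matrix in $O(t\log^2t)$ operations (Theorem 9). This is optimal up to the logarithmic factors.

Section 2 recalls PLS and the formula for its derivative. Section 3 describes a recursion without subtractions for the basis vectors. Its perturbation theory is developed in Section 3.1 and applied to $F_k$ and $H_k$ in Sections 3.2 and 3.3. The fast algorithm is given in Section 3.4, and examples in Section 4. An appendix treats the rounding errors of a single step.

### 1.1. Notation

Norms are Euclidean or spectral, $e_i$ are the unit vectors, and $X^+$ is the pseudoinverse. Constants in $O(\cdot)$ are absolute, and in a hypothesis "small" means below a suitable absolute constant. We write $x\sim_\eta x'$ if $x'=x\exp(\theta)$ with $|\theta|\le\eta$. Computed quantities carry a hat. We assume that each arithmetic operation and square root returns a result $\sim_\varepsilon$ the exact one. In particular, overflow and underflow are excluded.

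## 2. Partial least squares regression

### 2.1. PLS: GK bidiagonalization

Put $A=XX^T$, and assume that $Ay,\dots,A^ky$ are linearly independent. Golub–Kahan (GK) bidiagonalization [3] starts with $v_1=X^Ty/\|X^Ty\|$ and $\alpha_1u_1=Xv_1$, and continues with

$$\gamma_iv_{i+1}=X^Tu_i-\alpha_iv_i,\qquad \alpha_{i+1}u_{i+1}=Xv_{i+1}-\gamma_iu_i,$$

where $\alpha_i,\gamma_i>0$ normalize the vectors. The matrices $V_k=(v_1,\dots,v_k)$ and $U_k=(u_1,\dots,u_k)$ are the Gram–Schmidt orthonormalizations of $(X^Ty,\dots,(X^TX)^{k-1}X^Ty)$ and $(Ay,\dots,A^ky)$. They satisfy $XV_k=U_kB_k$, where $B_k$ is upper bidiagonal with diagonal $\alpha_i$ and superdiagonal $\gamma_i$. With

$$P_k=U_kU_k^T,\qquad G_k=V_kB_k^{-1}U_k^T=X^+P_k,$$

we have $F_k(y)=P_ky$ and $H_k(y)=G_ky$. The residual is $y-F_k(y)=\rho_k(A)y$ for a unique polynomial $\rho_k$ of degree at most $k$ with $\rho_k(0)=1$.

The following formula is known in equivalent forms, see [6] and [4, Proposition 4].

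**Lemma 1.** *The Frechet derivatives are*

$$J_k^F=I-(I-2P_k)\rho_k(A),\qquad J_k^H=X^+J_k^F.\tag{1}$$

**Proof.** The coefficients of $\rho_k$ solve the nonsingular linear system $y^TA^j\rho_k(A)y=0$, $1\le j\le k$, so they are smooth near $y$. Differentiation in a direction $h$, denoted by a dot, gives

$$(A^jy)^T\big(2\rho_k(A)h+\dot\rho_k(A)y\big)=0,\qquad 1\le j\le k.$$

Since $\dot\rho_k(0)=0$, the vector $\dot\rho_k(A)y$ lies in the range of $P_k$. It therefore equals $-2P_k\rho_k(A)h$, and the derivative of the residual is $(I-2P_k)\rho_k(A)h$. Finally, $H_k=X^+F_k$. □

Direct evaluation of $\rho_k(A)$ can lose all accuracy, see Section 4. We will avoid evaluating the polynomial.

### 2.2. PLS: The diagonal problem

Let $X=W\Sigma Z^T$ be a thin SVD with $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_t)$, and put $c=W^Ty$ and $\sigma_{t+1}=0$. For the present we assume

$$\sigma_1>\dots>\sigma_t>0,\qquad c_i>0\quad(1\le i\le t),\tag{2}$$

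and define

$$\chi=\|y\|/\min_ic_i.$$

The signs of the $c_i$ are only a normalization of the singular vectors. Assumption (2) is removed in Theorem 6.

Under (2) the Krylov matrices of the *diagonal problem* $(\Sigma,c)$ are row-scaled Vandermonde matrices, so $t$ steps can be performed. Until Section 3.4, the matrices $U_k,V_k,P_k,G_k$ refer to this problem. If $M_k$ and $N_k$ denote its two derivatives, then

$$J_k^F=WM_kW^T,\qquad J_k^H=ZN_kW^T.$$

Define

$$\Phi_k=\operatorname{diag}\big((P_kc)_i/c_i\big),\qquad \Psi_k=\operatorname{diag}\big((G_kc)_i/c_i\big).\tag{3}$$

The entries of $\Phi_k$ are the shrinkage factors of PLS, cf. [7]. Since $\rho_k(\Sigma^2)=I-\Phi_k$, Lemma 1 becomes

$$M_k=\Phi_k+2P_k(I-\Phi_k),\qquad N_k=\Psi_k+2G_k(I-\Phi_k).\tag{4}$$

As $P_k$ is an orthogonal projector,

$$\|\Phi_k\|\le\chi,\qquad \|I-M_k\|=\|I-\Phi_k\|\le\chi,\qquad \|\Psi_k\|\le\chi\|B_k^{-1}\|.\tag{5}$$

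## 3. Computing Frechet derivatives

A backward stable bidiagonalization of $\Sigma$ gives the bases of a nearby matrix. That matrix is no longer diagonal, and (4) does not apply to it. We therefore need the bases with a small *forward* error, even when the singular values are clustered.

Let $z$ have positive entries, and let $Q_k$ be the Gram–Schmidt orthonormalization of $(z,\Sigma^2z,\dots,\Sigma^{2k-2}z)$. The choice $z=\Sigma c$ gives $V_k$, and $z=\Sigma^2c$ gives $U_k$. We add one singular value at a time, as in the method of Rutishauser, Gragg and Harrod [9]. Laurie [10] showed that the reconstruction can be arranged without subtractions, so that the recursion coefficients are accurate, and we follow his approach. The accurate QR factorization of totally nonnegative matrices [11,12] is closely related. We need explicit bounds for the orthogonal transformations too, so we give a full derivation.

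A *state* of order $l$ is a list $S=(b_0,a_1,b_1,\dots,b_{l-1},a_l)$ of positive numbers, except that $a_l$ may vanish. Let $B(S)$ be upper bidiagonal with diagonal $\sqrt{a_1},\dots,\sqrt{a_l}$ and superdiagonal $\sqrt{b_1},\dots,\sqrt{b_{l-1}}$, and put $T(S)=B(S)^TB(S)$. We use two operations.

*Insertion* of a weight $w>0$ maps a positive state $S$ of order $l-1$ to a state $S'$ of order $l$. Put $b_{l-1}=a_l=0$ and $f_0=w$, and for $j=1,\dots,l$ compute

$$b'_{j-1}=b_{j-1}+f_{j-1},\quad \xi_j=\frac{b_{j-1}}{b'_{j-1}},\quad \zeta_j=\frac{f_{j-1}}{b'_{j-1}},\quad a'_j=\xi_ja_j,\quad f_j=\zeta_ja_j.\tag{6}$$

Note that $\xi_j+\zeta_j=1$ and $\xi_l=a'_l=0$.

A *shift* by $\delta>0$ maps $S'$ to a positive state $S''$ of the same order. Put $b''_0=b'_0$, $d_1=\delta$ and $a''_1=a'_1+d_1$, and for $j=2,\dots,l$ compute

$$q_j=\frac{b'_{j-1}}{a''_{j-1}},\quad b''_{j-1}=q_ja'_{j-1},\quad g_j=q_jd_{j-1},\quad d_j=\delta+g_j,\quad a''_j=a'_j+d_j.\tag{7}$$

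**Algorithm Q**

1. Let $S_0$ be the empty state.
2. **for** $l=1,\dots,t$
   - (a) $w_l=z_l^2$; $\ \delta_l=(\sigma_l-\sigma_{l+1})(\sigma_l+\sigma_{l+1})$.
   - (b) Insert $w_l$ into $S_{l-1}$, and store $\xi_j,\zeta_j$ as $\xi_{lj},\zeta_{lj}$.
   - (c) Shift the result by $\delta_l$ to obtain $S_l$.

The only subtractions are those of input data in (a). If $K\le t$ is the largest model dimension of interest, the loops (6) and (7) may stop at $j=\min(l,K)$, because later passes never influence passes with smaller $j$. The cost is then $O(tK)$. In the analysis we may imagine that the loops are completed.

For fixed $k$, let $\Gamma_{lj}$ be the identity matrix of order $k+t$, modified in rows and columns $j$ and $k+l$ to the reflection

$$\begin{pmatrix}\sqrt{\xi_{lj}}&\sqrt{\zeta_{lj}}\\ \sqrt{\zeta_{lj}}&-\sqrt{\xi_{lj}}\end{pmatrix}.$$

**Lemma 2.** *For an insertion there is an orthogonal matrix $\Omega$ such that*

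$$\Omega^T(T(S)\oplus0)\Omega=T(S'),\qquad \sqrt{b'_0}\,\Omega e_1=\sqrt{b_0}\,e_1+\sqrt w\,e_l.\tag{8}$$

*For a shift, $T(S'')=T(S')+\delta I$. Algorithm Q gives $Q_t^T\Sigma^2Q_t=T(S_t)$ and*

$$Q_k=\begin{pmatrix}0&I_t\end{pmatrix}\Bigg(\prod_{l=1}^t\ \prod_{j=1}^{\min(l,k)}\Gamma_{lj}\Bigg)\begin{pmatrix}I_k\\0\end{pmatrix},\tag{9}$$

*where the indices increase from left to right.*

**Proof.** Put $x_1=e_l$, and for $j<l$ define

$$\Omega e_j=\sqrt{\xi_j}\,e_j+\sqrt{\zeta_j}\,x_j,\qquad x_{j+1}=\sqrt{\zeta_j}\,e_j-\sqrt{\xi_j}\,x_j.\tag{10}$$

Put $\Omega e_l=x_l$. These columns arise from an orthonormal basis by plane reflections, so $\Omega$ is orthogonal. Let $\mathcal B=B(S)\oplus0$ and $e_0=0$. Starting from $\mathcal Bx_1=0$, induction using (6) gives

$$\mathcal Bx_{j+1}=\sqrt{f_j}\,e_j\quad(j<l),\qquad \mathcal B\Omega e_j=\sqrt{b'_{j-1}}\,e_{j-1}+\sqrt{a'_j}\,e_j\quad(j\le l).$$

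Thus $\mathcal B\Omega=B(S')$, and (8) follows.

From (7) we get $a''_{j-1}b''_{j-1}=a'_{j-1}b'_{j-1}$ and $b''_{j-1}+g_j=b'_{j-1}$. Hence $a''_j+b''_{j-1}=a'_j+b'_{j-1}+\delta$ for $j\ge2$. Together with $a_1''=a_1'+\delta$, this proves the statement on shifts.

Let $\Omega_l$ belong to the $l$th insertion, and put $Q^{(l)}=(Q^{(l-1)}\oplus1)\Omega_l$. By induction,

$$Q^{(l)T}\operatorname{diag}(\sigma_i^2-\sigma_{l+1}^2)_{i\le l}\,Q^{(l)}=T(S_l),$$

and $\sqrt{b_0}\,Q^{(l)}e_1=(z_1,\dots,z_l)^T$, where $b_0$ is taken from $S_l$. The matrix $T(S_t)$ is tridiagonal with positive off-diagonal entries. So $Q^{(t)T}$ maps the Krylov matrix to an upper triangular matrix with positive diagonal, which means $Q^{(t)}=Q_t$. Formula (9) performs the updates (10) on the first $k$ columns, with column $k+l$ holding the vector that corresponds to $x_j$. □

For $z=\Sigma c$, uniqueness of the Cholesky factor gives $B(S_t)=B_t$.

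### 3.1. Perturbation theory

The absence of subtractions does not by itself prevent relative errors from growing geometrically. We will measure the distance between states in such a way that neither operation increases it.

Fix $k$, and define the moments of a state and their Hankel matrix by

$$\mu_i=b_0e_1^TT(S)^ie_1,\qquad \mathcal H(S)=(\mu_{i+j})_{0\le i\le k-1,\ 0\le j\le k}.$$

For the empty state, $\mathcal H=0$. For states of the same order we write $S\approx_\theta\tilde S$ if every minor of $\mathcal H(S)$ is $\sim_\theta$ the corresponding minor of $\mathcal H(\tilde S)$. The positivity used in part (a) below goes back to Viennot [13].

**Lemma 3.**

*(a) If $S\sim_\eta\tilde S$ entrywise, then $S\approx_{2k^2\eta}\tilde S$.*

*(b) If $S\approx_\theta\tilde S$ and weights $w\sim_\eta\tilde w$ are inserted, then the results are related by $\approx_{\theta+\eta}$.*

*(c) If $S\approx_\theta\tilde S$ and shifts $\delta\sim_\eta\tilde\delta$ are applied, then the results are related by $\approx_{\theta+k^2\eta}$.*

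**Proof.** Consider a minor of order $r\le k$, and let $s\le k^2$ be the sum of its row and column indices.

(a) Write $B=B(S)$, $T=T(S)$ and $\mathcal K_i=(e_1,Te_1,\dots,T^{i-1}e_1)$. Then

$$\mathcal H(S)=b_0\mathcal K_k^T\mathcal K_{k+1},\qquad \mathcal K_{i+1}=\begin{pmatrix}e_1&B^T\end{pmatrix}(1\oplus B)(1\oplus\mathcal K_i).$$

The first two factors in the last product are bidiagonal, and every minor of a bidiagonal matrix is zero or a product of entries. By induction and the Cauchy–Binet formula, our minor is $b_0^r$ times a polynomial with nonnegative coefficients in the entries of $B$. This polynomial is homogeneous of degree $2s$. The entries of $B$ change by $\sim_{\eta/2}$, so the minor changes by $\sim_{(r+s)\eta}$.

(b) By (8), insertion adds $w$ to $\mu_0$ and preserves the other moments. So the minor is either unchanged or increased by $w$ times a minor of order $r-1$, the empty minor being 1. All terms are nonnegative by the proof of (a).

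(c) By Lemma 2, a shift replaces $\mathcal H$ by $L_k\mathcal HL_{k+1}^T$, where $L_k=\big(\binom ij\delta^{i-j}\big)_{0\le i,j<k}$ is lower triangular. All minors of the Pascal matrix $\big(\binom ij\big)$ are nonnegative. By Cauchy–Binet, the new minor is a sum of old minors, each multiplied by a nonnegative constant and a power $\delta^p$ with $0\le p\le s$. □

Next we recover the quantities of the algorithm from the minors. For a state of order $l$ and $j\le\min(l,k)$, let $\Delta_j$ be the leading minor of order $j$. Let $\Delta_j^+$ be the minor with the same rows and with columns $1,\dots,j$, and put $\Delta_0=\Delta_0^+=1$. The matrix $\mathcal K_j$ is upper triangular, and its $i$th diagonal entry is $\prod_{1\le p<i}\sqrt{a_pb_p}$. The leading minor of order $j$ of $T(S)$ is $a_1\cdots a_j$. Hence

$$\pi_j:=b_0\prod_{i=1}^{j-1}a_ib_i=\frac{\Delta_j}{\Delta_{j-1}},\qquad \omega_j:=\prod_{i=1}^ja_i=\frac{\Delta_j^+}{\Delta_j}.$$

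Let primes refer to the state after an insertion that gives order $l$. The definitions and (6) yield

$$a_j=\frac{\omega_j}{\omega_{j-1}},\qquad b_{j-1}=\frac{\pi_j}{\pi_{j-1}a_{j-1}}\ \ (j\ge2),\qquad \xi_j=\frac{a'_j}{a_j},\quad \zeta_j=\frac{w\,\omega_{j-1}\omega'_{j-1}}{\pi'_j}\ \ (j<l).\tag{11}$$

Thus each of these numbers is a product of a *bounded* number of minors and reciprocals of minors, possibly multiplied by $w$.

**Proposition 4.** *Run Algorithm Q in floating point arithmetic with $\hat w_l\sim_\eta w_l$ and $\hat\delta_l\sim_\eta\delta_l$. Let $k\le K$, put $\theta=tk^2(\eta+\varepsilon)$, and assume that $t\theta$ is small. Then the entries of the leading $k\times k$ block of $B(S_t)$ are computed with relative error $O(\theta)$, and evaluation of (9) gives*

$$\|\hat Q_k-Q_k\|=O(t\theta).$$

*A product $Q_kx$ or $Q_k^Tx$ is obtained from (9) in $O(tk)$ operations with error $O(t\theta)\|x\|$.*

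**Proof.** By Appendix A, each computed insertion or shift is an exact one, with parameter $\hat w_l$ or $\hat\delta_l$, preceded and followed by an entrywise perturbation $\sim_{6\varepsilon}$ of the state. The computed $\xi_j,\zeta_j$ are $\sim_{2\varepsilon}$ those of this exact insertion.

By Lemma 3, each of the $2t$ operations adds $O(k^2(\eta+\varepsilon))$ to the distance from the unperturbed state. So every state that occurs is $\approx_{O(\theta)}$ its unperturbed counterpart. By (11), all $a_j,b_{j-1},\xi_{lj},\zeta_{lj}$ with $j\le k$ have relative error $O(\theta)$. The cases $b_0=\Delta_1$, $\xi_{ll}=0$ and $\zeta_{ll}=1$ are immediate.

We group the reflections as in [14]. Two factors in (9) act in disjoint planes unless they share $l$ or $j$, and in that case they appear in the order of increasing $l+j$. The product can therefore be arranged in at most $2t$ layers, one for each value of $l+j$. Each layer consists of reflections in disjoint planes, so its error is $O(\theta)$ in norm. The error of the product is $O(t\theta)$. Applying the layers to a vector $x$ adds a rounding error $O(t\varepsilon)\|x\|$. For the $k$ columns of $Q_k$ this adds $O(t\sqrt k\,\varepsilon)$. □

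### 3.2. The Frechet derivative of $F_k(y)$

We run Algorithm Q with $z=\Sigma^2c$, form $U_K$ from (9), and accumulate

$$P_k=P_{k-1}+u_ku_k^T,\qquad P_kc=P_{k-1}c+(u_k^Tc)u_k.\tag{12}$$

Then $M_k$ is given by (3) and (4). For $D_k$ only the diagonal of $P_k$ is accumulated. For a product with $M_k$ or $M_k^T$ we apply $P_k$ through (9), without forming any matrix.

**Theorem 5.** *Consider a diagonal problem whose data are floating point numbers satisfying (2). Let $K\le t$, and let $t^2K^2\varepsilon$ be small. Then, for all $k\le K$,*

$$\|\hat M_k-M_k\|=O(t^2k^2\chi\varepsilon),\qquad |\hat D_k-D_k|=O(t^3k^2\chi\varepsilon).$$

*The matrices $M_1,\dots,M_K$ cost $O(t^2K)$ operations in total, and $D_1,\dots,D_K$ cost $O(tK^2)$. A product $M_kh$ or $M_k^Th$ costs $O(tk)$ operations and has error $O(t^2k^2\chi\varepsilon)\|h\|$.*

**Proof.** Put $\epsilon_k=t^2k^2\varepsilon$. The weights and shifts are computed with relative error $O(\varepsilon)$, so Proposition 4 gives $\|\hat U_k-U_k\|=O(\epsilon_k)$. Rounding in (12) adds $O(tk\varepsilon)$ to the error of $P_k$, and $O(tk\varepsilon)\|c\|$ to that of $P_kc$. The total errors are therefore $O(\epsilon_k)$ and $O(\epsilon_k)\|c\|$.

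Division by the $c_i$ gives $\|\hat\Phi_k-\Phi_k\|=O(\epsilon_k\chi)$. By (4) and (5), these errors change $M_k$ by $O(\epsilon_k\chi)$. The entrywise evaluation of (4) adds $O(\sqrt t\,\chi\varepsilon)$. The same argument applies to products with a vector.

The trace is a sum of $t$ entries of size $O(\chi)$, each with error $O(\epsilon_k\chi)$, and the summation adds $O(t^2\chi\varepsilon)$.

Forming $U_K$ costs $O(tK^2)$. After that, each $M_k$ costs $O(t^2)$ and each $D_k$ costs $O(t)$. A product with a vector needs two applications of $P_k$, at $O(tk)$ each. □

We now drop assumption (2). Let $X\ne0$ and $y\neq0$ be arbitrary, and put $t=\min(m,n)$. We assume that the computed SVD and coordinates satisfy

$$\|\hat W-\tilde W\|\le\nu,\quad \|\hat Z-\tilde Z\|\le\nu,\quad \|X-\tilde W\hat\Sigma\tilde Z^T\|\le\nu\|X\|,\quad \|\hat c-\tilde W^Ty\|\le\nu\|y\|,\tag{13}$$

where $\nu\le1/2$ and $\tilde W,\tilde Z$ have orthonormal columns. Standard software with unit roundoff $\varepsilon_0$ achieves this with $\nu$ equal to $\varepsilon_0$ times a modest function of $m$ and $n$ [15].

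Choose a threshold $0<\tau\le t^{-1/2}$, and prepare the data as follows.

1. Change the signs of pairs of singular vectors so that $\hat c_i\ge0$.
2. Put $\tilde c_i=\max(\hat c_i,c_*)$, where $c_*$ is a floating point number between $\tau\|y\|$ and $2\tau\|y\|$.
3. With $\tilde\sigma_{t+1}=0$, compute $\tilde\sigma_i=\max(\hat\sigma_i,\ \tilde\sigma_{i+1}+8\varepsilon\hat\sigma_1)$ for $i=t,\dots,1$.

Then apply the method of Theorem 5 to $(\tilde\Sigma,\tilde c)$, and return $\hat J_k^F=\hat W\hat M_k\hat W^T$ in factored form.

**Theorem 6.** *Let $X\neq0$ and $y\ne0$, assume (13), and let $K\le t$ with $t^2K^2\varepsilon$ small. There is a pair $(\tilde X,\tilde y)$, independent of $k$, with*

$$\|\tilde X-X\|=O(\nu+t\varepsilon)\|X\|,\qquad \|\tilde y-y\|=O(\nu+\sqrt t\,\tau)\|y\|,\qquad \tilde\chi=O(1/\tau),$$

*whose exact derivatives and degrees of freedom satisfy, for all $k\le K$,*

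$$\|\hat J_k^F-\tilde J_k^F\|=O\big(\nu\|\tilde J_k^F\|+t^2k^2\tilde\chi\varepsilon\big),\qquad |\hat D_k-\tilde D_k|=O(t^3k^2\tilde\chi\varepsilon).$$

*In particular, $\tau=\varepsilon_0$ and $\varepsilon=\varepsilon_0^2$ give $\tilde\chi\varepsilon=O(\varepsilon_0)$ for every input.*

**Proof.** The numbers in step 3 stay below $2\hat\sigma_1$, so the increment exceeds the rounding error of the addition. Hence the $\tilde\sigma_i$ are positive and distinct, and $\tilde\sigma_i-\hat\sigma_i=O(t\varepsilon)\hat\sigma_1$. Define

$$\tilde X=\tilde W\tilde\Sigma\tilde Z^T,\qquad \tilde y=y+\tilde W(\tilde c-\tilde W^Ty).$$

The bounds on $\tilde X-X$ and $\tilde y-y$ follow from (13) and steps 2 and 3. Since $\tilde W^T\tilde y=\tilde c$, the diagonal problem of this pair is exactly $(\tilde\Sigma,\tilde c)$. It satisfies (2), and $\tilde\chi\le\|\tilde y\|/(\tau\|y\|)=O(1/\tau)$.

Let $\tilde M_k$ be its derivative, so that $\|\tilde M_k\|=\|\tilde J_k^F\|$. Then

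$$\|\hat W\hat M_k\hat W^T-\tilde W\tilde M_k\tilde W^T\|\le(1+\nu)^2\|\hat M_k-\tilde M_k\|+3\nu\|\tilde M_k\|,$$

and Theorem 5 completes the proof. □

The extra precision serves only to handle tiny coordinates of $y$, and these are unlikely for noisy data. Suppose that $X$ is fixed, that its SVD is computed without using $y$, and that $y$ is normal with covariance $s^2I$ and any mean. Each coordinate of $\tilde W^Ty$ has density at most $1/(s\sqrt{2\pi})$. So, with probability at least $1-p$, all of them have modulus at least $ps/t$. If also $\nu\|y\|\le ps/(2t)$, then $\tilde\chi=O(t\|y\|/(ps))$. The bounds of Theorem 6 are then free of the singular values already in working precision.

Proposition 4 also bounds the sensitivity of the derivative itself. This turns Theorem 6 into a forward error bound when the singular values are separated.

**Corollary 7.** *Let $(X,y)$ satisfy (2) with $t=\min(m,n)$, and put $\mathrm{gap}=\min_{i\le t}(\sigma_i-\sigma_{i+1})/\sigma_1$. Let $k\le t$, $\|\tilde X-X\|\le\eta\|X\|$ and $\|\tilde y-y\|\le\eta\|y\|$, with $t^2k^2\chi\eta/\mathrm{gap}$ small. Then*

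$$\|\tilde J_k^F-J_k^F\|=O\big(t^2k^2\chi^2\eta/\mathrm{gap}\big).$$

**Proof.** By the theorems of Weyl and Wedin [16], each singular value moves by at most $\eta\sigma_1$, and each left singular vector, suitably signed, by $O(\eta/\mathrm{gap})$. Hence the $c_i$, the weights and the shifts undergo relative changes of at most $\eta'=O(\chi\eta/\mathrm{gap})$. Proposition 4 with $\varepsilon=0$ shows that $P_k$ changes by $O(t^2k^2\eta')$. By (3)–(5), $M_k$ changes by $O(t^2k^2\eta'\chi)$. The change in $W$ contributes $O(\sqrt t\,\chi\eta/\mathrm{gap})$. □

### 3.3. The Frechet derivative of $H_k(y)$

Computing $N_k$ as $\Sigma^{-1}\hat M_k$ would multiply the error bound by $1/\sigma_t$. We can replace this factor by $\|B_k^{-1}\|=\|G_k\|$, the norm of the regularized inverse.

We run Algorithm Q a second time, with $z=\Sigma c$, to get $V_K$ and $B_K$. The rows of $Y=V_KB_K^{-1}$ are computed by substitution, and we accumulate $G_k=G_{k-1}+(Ye_k)u_k^T$. Then $N_k$ is given by (3) and (4). For general data we return $\hat J_k^H=\hat Z\hat N_k\hat W^T$ in factored form.

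**Theorem 8.** *Under the assumptions of Theorem 5, the matrices $N_1,\dots,N_K$ are computed in $O(t^2K)$ operations, and*

$$\|\hat N_k-N_k\|=O(t^2k^2\chi\varepsilon)\|B_k^{-1}\|.$$

*Under the assumptions of Theorem 6, and for the same pair $(\tilde X,\tilde y)$,*

$$\|\hat J_k^H-\tilde J_k^H\|=O\big(\nu\|\tilde J_k^H\|+t^2k^2\tilde\chi\varepsilon\|\tilde B_k^{-1}\|\big).$$

**Proof.** For $i\le j$,

$$(B_k^{-1})_{ij}=(-1)^{j-i}\frac{\gamma_i\cdots\gamma_{j-1}}{\alpha_i\cdots\alpha_j}.$$

Because of this sign pattern, taking absolute values of the entries preserves the norm of $B_k^{-1}$. So relative changes of size $\theta$ in the entries of $B_k$ change the inverse by $O(k\theta)\|B_k^{-1}\|$, provided that $k\theta$ is small. Proposition 4 gives $\theta=O(tk^2\varepsilon)$, and thus $k\theta=O(\epsilon_k)$, where again $\epsilon_k=t^2k^2\varepsilon$.

Each substitution is exact for a bidiagonal matrix with further relative changes $O(\varepsilon)$. Summed over the rows in the Frobenius norm, this adds $O(k^{3/2}\varepsilon)\|B_k^{-1}\|$ to the error in the first $k$ columns of $Y$. The errors in $U_k$ and $V_k$ are $O(\epsilon_k)$, and the accumulation adds $O(k^2\varepsilon)\|B_k^{-1}\|$. Altogether,

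$$\|\hat G_k-G_k\|=O(\epsilon_k)\|B_k^{-1}\|,\qquad \|\hat\Psi_k-\Psi_k\|=O(\epsilon_k\chi)\|B_k^{-1}\|.$$

The first bound now follows from (4), (5) and the bound for $\hat\Phi_k$. The second follows as in Theorem 6. Forming $Y$ costs $O(tK)$, and each $N_k$ costs $O(t^2)$. □

### 3.4. The degrees of freedom of the projected problem

For a large problem one may follow [1] and stop the GK recursion for $(X,y)$ after $t$ steps. From now on $U_t,V_t,B_t$ denote the result, and the *projected problem* is $(B_t,U_t^Ty)$. Theorems 3 and 4 of [1] describe its derivatives, transformed back by $U_t$ and $V_t$. Our Theorems 6 and 8 apply to it with an SVD of order $t$ only. If $t=\operatorname{rank}X$, then $X=U_tB_tV_t^T$ and nothing is lost in the projection. We do not estimate the truncation error for smaller $t$.

If only the degrees of freedom are wanted, the SVD can be avoided. Put $A=B_tB_t^T$, and let $\bar y$ be $U_t^Ty$, scaled so that $A\bar y=e_1$. The scaling does not affect the derivatives. From $B_t^T\bar y=e_1/\alpha_1$ we get

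$$\bar y_1=\alpha_1^{-2},\qquad \bar y_{j+1}=-\gamma_j\bar y_j/\alpha_{j+1}.$$

The GK vectors of the projected problem are the unit vectors, so its residual is $r_k=\sum_{j>k}\bar y_je_j$. For $1\le k<t$ it satisfies

$$r_k=r_{k-1}-\bar y_ke_k,\qquad \rho_k(A)e_1=Ar_k=\alpha_{k+1}\bar y_{k+1}(\gamma_ke_k+\alpha_{k+1}e_{k+1}).$$

Write $e_j=p_j(A)e_1$ with $\deg p_j=j-1$. Then $\rho_0=p_1=1$, and

$$\rho_k=\rho_{k-1}-\bar y_k\lambda p_k,\qquad p_{k+1}=\frac{\rho_k}{\alpha_{k+1}^2\bar y_{k+1}}-\frac{\gamma_k}{\alpha_{k+1}}p_k.\tag{14}$$

Define $s_k=p_1^2+\dots+p_k^2$ and the functionals $\ell_1(f)=\operatorname{tr}f(A)$ and $\ell_2(f)=e_1^Tf(A)e_1$. Taking the trace in (1) gives

$$D_k=1+t-\ell_1(\rho_k)+2\ell_2(\rho_ks_k).\tag{15}$$

Fast polynomial transforms [17,18] evaluate a functional on all members of a linearly recurrent sequence of polynomials. The last term of (15) is cubic in the solutions of (14), but we can embed it in a linear recursion of fixed dimension.

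**Theorem 9.** *Let $t\ge2$ steps of GK bidiagonalization be completed without breakdown. Given $B_t$, all the numbers $D_1,\dots,D_t$ of the projected problem can be computed in $O(t\log^2t)$ operations in exact arithmetic.*

**Proof.** With the fast Fourier transform, multiplication of polynomials of degree $d$ and division of power series to order $d$ cost $O(d\log d)$. Since $F_t$ is the identity near $\bar y$, we have $D_t=t+1$. For $0\le k<t$ put

$$\mathbf x_k=(\rho,\ p,\ \rho^3,\ \rho^2p,\ \rho p^2,\ p^3,\ \rho s,\ ps)^T,\qquad (\rho,p,s)=(\rho_k,p_{k+1},s_k).$$

By (14), $\rho_k$ and $p_{k+1}$ are combinations of $\rho_{k-1}$ and $p_k$ with coefficients of degree at most one. Also $s_k=s_{k-1}+p_k^2$. Therefore

$$\mathbf x_k=E_k(\lambda)\mathbf x_{k-1},\qquad \mathbf x_0=(1,1,1,1,1,1,0,0)^T,$$

where $E_k$ is an $8\times8$ matrix of polynomials of degree at most three, computable in $O(1)$ operations. Let $\ell$ be either functional, and put $\mathbf m_k(i)=\ell(\lambda^i\mathbf x_k)\in\mathbb R^8$. By (15) it suffices to find all $\mathbf m_k(0)$.

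We first compute $\mathbf m_0(i)=\ell(\lambda^i)\mathbf x_0$ for $i\le3t$. Let $\psi(x)=\det(I-xA)$, and let $\psi_1(x)$ be the same determinant with the first row and column deleted. Then

$$\sum_i\ell_1(\lambda^i)x^i=t-\frac{x\psi'(x)}{\psi(x)},\qquad \sum_i\ell_2(\lambda^i)x^i=\frac{\psi_1(x)}{\psi(x)}.$$

The three-term recursion for tridiagonal determinants gives $\psi$ and $\psi_1$ from a product of $t$ matrices of order two and degree at most two. Multiplying these in a balanced tree and then dividing costs $O(t\log^2t)$. At the same cost we form a balanced product tree for $E_1,\dots,E_{t-1}$.

Consider a node of this tree that covers the steps $k_0<k\le k_2$, and put $d=k_2-k_0$. Suppose that $\mathbf m_{k_0}(i)$ is known for $i\le3d$. For $k_0<k_1\le k_2$, write $E_{k_1}\cdots E_{k_0+1}=\sum_jC_j\lambda^j$. Then

$$\mathbf m_{k_1}(i)=\sum_{j=0}^{3(k_1-k_0)}C_j\,\mathbf m_{k_0}(i+j),\qquad 0\le i\le3(k_2-k_1).\tag{16}$$

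If $d=1$, this gives the required $\mathbf m_{k_2}(0)$. Otherwise let $k_1$ be the splitting point of the node. The data for the left child are already known. Those for the right child are given by (16), which amounts to 64 polynomial multiplications of degree $O(d)$. Each of the $O(\log t)$ levels of the tree thus costs $O(t\log t)$. □

Theorem 9 concerns the number of operations only. We make no claim about the numerical stability of this algorithm.

## 4. Examples

The following diagonal problems are worked out analytically. We report no floating point experiments.

*Direct evaluation of (1).* Let $\sigma_i=2^{1-i}$ and $c_i=1$, so that $\chi=\sqrt t$ and $|\rho_k(1)|\le\sqrt t$. The zeros $\theta_1>\dots>\theta_k>0$ of $\rho_k$ are the eigenvalues of $V_k^T\Sigma^2V_k$, and interlacing gives $\theta_j\le4^{1-j}$. Hence

$$|\rho_k(1+\varepsilon)|=\prod_{j=1}^k\Big(\frac{1+\varepsilon}{\theta_j}-1\Big)\ge\varepsilon\prod_{j=1}^{k-1}(4^j-1)\ge\tfrac23\,2^{k(k-1)}\varepsilon.$$

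Take $t=16$, $k=9$ and $\varepsilon=2^{-53}$. Even with exact coefficients, a relative error $\varepsilon$ in the argument turns a value of modulus at most 4 into one of modulus above $3\cdot10^5$. The quantity $t^2k^2\chi\varepsilon$ in Theorem 5 is below $10^{-11}$.

*The factor $\chi$.* Let $\Sigma=\operatorname{diag}(1,s)$, $c=(x,1)^T$ and $k=1$. For small $s$ and $x$ near $s/2$,

$$\|I-M_1\|=|\rho_1(1)|=\frac{s^2-s^4}{x^2+s^4}.$$

At $x=s/2$ this tends to 4 as $s\to0$, while its derivative with respect to $x$ is asymptotic to $-8\chi$. To first order, an error $\varepsilon\|c\|$ in the coordinates can therefore change $M_1$ by a multiple of $\chi\varepsilon$, although $M_1$ is bounded.

*Clustered singular values.* Let $\Sigma^2=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)=\operatorname{diag}(1,1-xs,s)$, $c=(1,1,1)^T$ and $k=2$. The residual is the projection of $c$ on the vector with entries $1/\big(\lambda_i\prod_{j\ne i}(\lambda_i-\lambda_j)\big)$, whose sum is $1/(\lambda_1\lambda_2\lambda_3)$. For fixed $x>0$ and $s\to0$ this gives

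$$\|(I-M_2)e_3\|=|\rho_2(s)|\to\frac{x^2}{x^2+2}.$$

The matrices for $x=1$ and $x=2$ differ by $O(s)$, but their derivatives differ by at least $1/3-o(1)$. So the gap cannot be omitted from Corollary 7, and assumption (13) cannot yield a forward bound that is independent of the singular values. This is why Theorem 6 refers to a nearby problem. Theorem 5 applies to both diagonal problems with $\chi=\sqrt3$, and gives errors $O(\varepsilon)$ uniformly in $s$.

## Appendix A. Rounding errors in one step

We use a mixed error analysis of the kind given by Fernando and Parlett [19] for qd algorithms. Unmarked letters denote the floating point input of the step.

*Insertion.* With $\hat f_0=w$, define

$$\tilde b'_{j-1}=b_{j-1}+\hat f_{j-1},\quad \tilde\xi_j=\frac{b_{j-1}}{\tilde b'_{j-1}},\quad \tilde\zeta_j=\frac{\hat f_{j-1}}{\tilde b'_{j-1}},\quad \tilde a_j=\frac{\hat f_j}{\tilde\zeta_j},\quad \tilde a'_j=\tilde\xi_j\tilde a_j.$$

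These numbers satisfy (6) exactly for the input $(b_{j-1},\tilde a_j)$, with $f_j=\hat f_j$. Counting the roundings gives, in turn,

$$\hat b'_{j-1}\sim_\varepsilon\tilde b'_{j-1},\quad \hat\xi_j\sim_{2\varepsilon}\tilde\xi_j,\quad \hat\zeta_j\sim_{2\varepsilon}\tilde\zeta_j,\quad a_j\sim_{3\varepsilon}\tilde a_j,\quad \hat a'_j\sim_{6\varepsilon}\tilde a'_j.$$

*Shift.* With $\hat g_1=0$, define $\tilde d_j=\delta+\hat g_j$ and $\tilde a''_j=a'_j+\tilde d_j$. For $j\ge2$ define

$$\tilde q_j=\hat g_j/\tilde d_{j-1},\qquad \tilde b'_{j-1}=\tilde q_j\tilde a''_{j-1},\qquad \tilde b''_{j-1}=\tilde q_ja'_{j-1},$$

and leave $b_0'$ unchanged. These numbers satisfy (7) exactly for the input $(\tilde b'_{j-1},a'_j)$, with $g_j=\hat g_j$. Since all terms are nonnegative,

$$\hat d_j\sim_\varepsilon\tilde d_j,\quad \hat a''_j\sim_{2\varepsilon}\tilde a''_j,\quad \hat q_j\sim_{2\varepsilon}\tilde q_j,\quad b'_{j-1}\sim_{5\varepsilon}\tilde b'_{j-1},\quad \hat b''_{j-1}\sim_{3\varepsilon}\tilde b''_{j-1}.$$
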